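\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}

\title{The size of DC decompositions of matrix functions:\\
a quantitative L\"{o}wner--Kraus theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A real function $f$ defines a function $f(X)$ of a symmetric matrix $X$ of order $n$. We ask how large the components
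must be when $f(X)$ is written as the difference of two arbitrary matrix-valued functions that are convex in the
L\"{o}wner order. For $f \colon (-1, 1) \to \R$ and $0 < \alpha < 1$ we prove that components of spectral norm
$O(n^{\alpha})$ exist on each ball $\| X \| < r$, $r < 1$, if and only if $f$ extends holomorphically to the lens of
points from which $[-1, 1]$ is seen at an angle greater than $\pi \alpha$. Components bounded independently of $n$ exist
on each such ball if and only if $f$ is a difference of operator convex functions. We also find the exact order of growth
on the unit ball in two cases. It is $(\log n)^{m - 2}$ for every symmetric polynomial of degree $m \ge 2$ in
noncommuting symmetric matrices, and it is $n^{3/2}$ for the projection onto the positive semidefinite cone, for which we
give an explicit decomposition of optimal order.
\end{abstract}

\section{Introduction}

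One way to handle a nonconvex matrix inequality $F(X) \preceq 0$ is to find a DC (difference of convex) decomposition
$F = G - H$, with $G$ and $H$ convex in the L\"{o}wner order, and to linearise $H$ by means of a subgradient
\cite{LippBoyd,DolgopolikDC}. Dolgopolik \cite{DolgopolikSubdiff} developed the subdifferential calculus needed for the
second step. For the first step, a smooth function can be made convex by adding a large multiple of $\| X \|_F^2 I$
\cite[Theorem~1]{DolgopolikDC}. When the unknown $X$ is a matrix of order $n$ and of spectral norm about one, this
correction is of order $n$, even if $F$ is of order one. It is natural to ask when a better decomposition exists.

The classical theory describes the functions that need no correction. By the results of L\"{o}wner \cite{Loewner}, Kraus
\cite{Kraus}, and Bendat and Sherman \cite{BendatSherman}, if $f(X)$ is convex for matrices of all orders, then $f$
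extends holomorphically to the upper half-plane. Helton and McCullough \cite{HeltonMcCullough} proved that a convex
polynomial in noncommuting matrices has degree at most two. See \cite{HMV,PascoeTullyDoyle} for further results in
several variables and \cite{HansenTomiyama} for matrices of a fixed order. These theorems do not apply to the components
of a DC decomposition, which may involve traces, norms or individual entries and may be unrelated for different $n$.
We know of no earlier lower bounds on the growth of such components.

In this article we show that this growth is governed by analytic continuation. Let $K_n(f)$ be the least possible bound
for the spectral norms of the components of $f(X)$ on the unit ball of symmetric matrices of order $n$, and put
$f_r(x) = f(r x)$. Our main result (Theorem~\ref{thm:Lens}) states that for any $f \colon (-1, 1) \to \R$ and
$0 < \alpha < 1$
\[
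  K_n(f_r) = O(n^{\alpha}) \text{ for every } r \in (0, 1)
  \iff f \text{ extends holomorphically to } \Lambda_{\alpha},
\]
where $\Lambda_{\alpha}$ is the set of points of the complex plane from which $[-1, 1]$ is seen at an angle greater than
$\pi \alpha$. For instance, the rate $\sqrt{n}$ corresponds to the unit disc. As $\alpha \to 0$, the lenses exhaust the
slit plane of the L\"{o}wner--Kraus theorem, and bounded growth characterises differences of operator convex functions
(Theorem~\ref{thm:Bounded}). At the other end of the scale, an improvement of the standard bound $O(n)$ by any power of
$n$ forces $f$ to be analytic.

Two important cases fall outside this scale, and for both we determine the growth up to constant factors. A symmetric
polynomial of degree $m \ge 2$ in any fixed number of symmetric matrix variables requires components of order
$(\log n)^{m - 2}$ (Theorem~\ref{thm:Polynomial}). Thus the degree bound of Helton and McCullough persists for bounded DC
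decompositions. The projection onto the positive semidefinite cone, whose differential properties were studied in
\cite{SunSun,ChenQiTseng}, requires components of order $n^{3/2}$. The same is true of every nondifferentiable
difference of Lipschitz convex functions on $(-1, 1)$ (Theorem~\ref{thm:Nonsmooth}).

The lower bounds come from subgradients and directional derivatives of the components, which need not be smooth. We test
a single subgradient inequality along a curve of matrices with constant spectrum and recover Kraus's matrix of divided
differences, up to a controlled change of its diagonal. The other tools in the analytic case are classical: L\"{o}wner's
rational interpolation, Carleman's formula \cite{Aizenberg}, and Bernstein's way of proving inverse theorems of
approximation theory \cite{DeVoreLorentz}.

Section~\ref{sect:Prelim} contains definitions and elementary estimates. In Section~\ref{sect:Subgradients} we turn a DC
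decomposition into a rational approximation. Sections~\ref{sect:Analytic}, \ref{sect:Polynomial} and
\ref{sect:Nonsmooth} deal with analytic functions, polynomials and nonsmooth functions, respectively.

\section{Preliminaries}
\label{sect:Prelim}

We write $\Sym^n$ for the space of real symmetric matrices of order $n$, $\preceq$ for the L\"{o}wner order,
$\| \cdot \|$ for the spectral norm and $\| \cdot \|_F$ for the Frobenius norm. Put
$\B_n = \{ X \in \Sym^n \mid \| X \| < 1 \}$. The total variation of a real measure $\nu$ is denoted by $\| \nu \|$. The
letter $C$ stands for positive constants that may change from line to line but never depend on $n$.

Let $G$ be a function with values in $\Sym^n$, defined on an open convex subset of a finite dimensional space. It is
\emph{convex} if $\langle z, G(\cdot) z \rangle$ is convex for every $z \in \R^n$. By polarisation, such a function is
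locally Lipschitz and has a directional derivative $G'(X; Y)$, which is convex and positively homogeneous in $Y$ and
satisfies $G'(X; Y) \preceq G(X + Y) - G(X)$. A linear operator $\mathcal{A}$ is a \emph{subgradient} of $G$ at $X$ if
$\mathcal{A} Y \preceq G(X + Y) - G(X)$ for all admissible $Y$. A subgradient exists at every point, since any limit of
derivatives at nearby points of differentiability is one \cite[Section~5]{DolgopolikSubdiff}. If
$\| G(\cdot) \| \le K$ on $\B_n$, then rescaling $Y$ gives
\begin{equation} \label{eq:SubgradBound}
  \mathcal{A} Y \preceq G'(X; Y) \preceq \frac{2 K \| Y \|}{1 - \| X \|} I \quad \forall Y \in \Sym^n.
\end{equation}

Convexity is preserved by affine substitutions, by congruences $G \mapsto V^T G V$, and by integration against
nonnegative measures. The function $(A, B) \mapsto B^T A^{-1} B$ is convex for $A \succ 0$, because the inequality
$B^T A^{-1} B \preceq Z$ is equivalent to
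$\left( \begin{smallmatrix} A & B \\ B^T & Z \end{smallmatrix} \right) \succeq 0$.

For $F \colon \B_n^d \to \Sym^n$, let $K(F) \in [0, +\infty]$ be the infimum of those $K$ for which $F = G - H$ with
convex $G$ and $H$ satisfying $\| G(\cdot) \| \le K$ and $\| H(\cdot) \| \le K$ on $\B_n^d$. Clearly,
\[
  K(F_1 + F_2) \le K(F_1) + K(F_2), \quad K(t F) = |t| K(F) \enspace (t \ne 0), \quad \sup \| F(\cdot) \| \le 2 K(F).
\]
A function $f \colon (-1, 1) \to \R$ acts on $X \in \B_n$ through the eigenvalues of $X$, and we denote by $K_n(f)$ the
value of $K$ at the function $X \mapsto f(X)$. Replacing $X$ by $X \oplus 0$ and passing to the upper left block shows
that $K_n(f)$ is nondecreasing in $n$. The function $f$ is \emph{operator convex} if $f(X)$ is convex for every $n$. By
the previous paragraph, $x^2 / (1 - \tau x)$ with $|\tau| \le 1$ and $\sign(t) / (t - x)$ with $|t| > 1$ are operator
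convex.

We call $G$ \emph{equivariant} if $G(U X U^T) = U G(X) U^T$ for all orthogonal $U$. Taking for $U$ the diagonal matrices
with entries $\pm 1$, one sees that such a function maps diagonal matrices to diagonal ones. In the definition of
$K_n(f)$ both components may be assumed equivariant. Indeed, averaging $U^T G(U X U^T) U$ over the orthogonal group
preserves convexity and the norm bound, and it leaves $f(X)$ unchanged.

If $f$ is twice continuously differentiable near the spectrum of $X = \diag(\lambda_1, \ldots, \lambda_n)$, then the
second derivative of $F(X) = f(X)$ is given by the Daleckii--Krein formula \cite[Section~2.3]{Hiai}
\begin{equation} \label{eq:DaleckiiKrein}
  \langle z, F''(X)[Y, Y] z \rangle = 2 \sum_{i, k, j} f[\lambda_i, \lambda_k, \lambda_j] \, z_i Y_{ik} Y_{kj} z_j,
\end{equation}
where $f[\cdot, \cdot, \cdot]$ is the second divided difference. The next lemma records the standard decomposition
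mentioned in the introduction.

\begin{lemma} \label{lem:Standard}
Let $F \colon \B_n^d \to \Sym^n$ be twice continuously differentiable, $\| F(X) \| \le \varepsilon$, and
$\| F''(X)[Y, Y] \| \le \varepsilon \sum_i \| Y_i \|_F^2$ for all $X$ and $Y$. Then $K(F) \le (d n + 1) \varepsilon$.
In particular, $K_n(f) \le (n + 1) \varepsilon$ if $f \in C^2(-1, 1)$, $|f| \le \varepsilon$ and $|f''| \le \varepsilon$.
\end{lemma}

\begin{proof}
Take $H(X) = \frac{\varepsilon}{2} \sum_i \| X_i \|_F^2 I$ and $G = F + H$. For the second claim, note that for a unit
vector $z$ the right-hand side of \eqref{eq:DaleckiiKrein} has modulus at most
$\varepsilon \sum_k (\sum_i |z_i Y_{ik}|)^2 \le \varepsilon \| Y \|_F^2$.
\end{proof}

Let $\Lambda_0 = \mathbb{C} \setminus \{ t \in \R \mid |t| \ge 1 \}$. For $z \in \Lambda_0$ and $0 < \alpha < 1$ define
\[
  \omega(z) = 1 - \frac{1}{\pi} \left| \arg \frac{1 + z}{1 - z} \right|, \qquad
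  \Lambda_{\alpha} = \{ z \in \Lambda_0 \mid \omega(z) > \alpha \}.
\]
Then $\pi \omega(z)$ is the angle at which $[-1, 1]$ is seen from $z$. The lens $\Lambda_{\alpha}$ is bounded by two
circular arcs joining $-1$ and $1$, and $\Lambda_{1/2}$ is the unit disc. For $0 < s < 1$ the set
$s \cl \Lambda_{\alpha}$ is a compact subset of $\Lambda_{\alpha}$.

\begin{lemma} \label{lem:ThreeLines}
Let $s > 0$ and $\delta, \varepsilon \in (0, 1)$. If $u$ is holomorphic on $s \Lambda_{\delta}$, $|u| \le B$ there, and
$|u| \le \varepsilon B$ on $(-s, s)$, then $|u(z)| \le B \varepsilon^{\omega(z/s) - \delta}$ on $s \Lambda_{\delta}$.
\end{lemma}

\begin{proof}
The map $w = \log \frac{s + z}{s - z}$ takes $s \Lambda_{\delta}$ onto the strip $|\im w| < (1 - \delta) \pi$ and
$(-s, s)$ onto $\R$. The three lines theorem, applied in each half of the strip, gives the estimate with the larger
exponent $(\omega(z/s) - \delta) / (1 - \delta)$.
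\end{proof}

\section{Subgradients and rational approximation}
\label{sect:Subgradients}

Fix $\rho \in (0, 1)$ and $N \ge 2$. We index matrices of order $2N + 1$ by $-N, \ldots, N$ and put
\[
  \lambda_j = j \rho / N, \qquad D = \diag(\lambda_{-N}, \ldots, \lambda_N), \qquad J = \{ j \mid 0 < |j| \le N \}.
\]
In the next two lemmas $G \colon \B_{2N + 1} \to \Sym^{2N + 1}$ is convex and equivariant, and $\| G(\cdot) \| \le K$
with $K > 0$. We write $G(D) = \diag(g_{-N}, \ldots, g_N)$ and $\gamma_j = g_j - g_0$.

\begin{lemma} \label{lem:KrausMatrix}
There exists a positive semidefinite matrix $(M_{ij})_{i, j \in J}$ such that
\begin{equation} \label{eq:KrausMatrix}
  (\lambda_i - \lambda_j) M_{ij} = \gamma_i \lambda_j - \lambda_i \gamma_j, \qquad M_{jj} \le \frac{2K}{1 - \rho}
  \qquad \forall i, j \in J.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal{A}$ be a subgradient of $G$ at $D$. For a diagonal matrix $S$ with entries $\pm 1$, the operator
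$Y \mapsto S \mathcal{A}(S Y S) S$ is also a subgradient at $D$. After averaging over all such $S$ we may suppose that
$\mathcal{A}$ maps diagonal matrices to diagonal ones.

Let $\Omega$ be skew-symmetric. By equivariance and the subgradient inequality,
\[
  R(t) := e^{t \Omega} G(D) e^{-t \Omega} - G(D) - \mathcal{A} \big( e^{t \Omega} D e^{-t \Omega} - D \big) \succeq 0
  \quad \forall t \in \R.
\]
The function $R$ is smooth and $R(0) = 0$. Hence $R'(0) = 0$ and $R''(0) \succeq 0$, that is,
\[
  \mathcal{A} [\Omega, D] = [\Omega, G(D)], \qquad
  [\Omega, [\Omega, G(D)]] - \mathcal{A} [\Omega, [\Omega, D]] \succeq 0.
\]
Every symmetric matrix $Y$ with zero diagonal has the form $[\Omega, D]$. By the first relation, $\mathcal{A} Y$ then has
zero diagonal and off-diagonal entries $Y_{ij} (\gamma_i - \gamma_j) / (\lambda_i - \lambda_j)$.

Now take $\Omega = v e_0^T - e_0 v^T$, where $v = \sum_{j \in J} e_j$. For a diagonal matrix $\Delta$ direct
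multiplication gives
\[
  [\Omega, [\Omega, \Delta]] = 2 \langle u, v \rangle e_0 e_0^T - u v^T - v u^T, \qquad u = (\Delta - \Delta_{00} I) v.
\]
Since $\sum_j \lambda_j = 0$, the diagonal part of $[\Omega, [\Omega, D]]$ equals $-2D$. Let $M$ be the principal
submatrix of $R''(0) / 2$ with indices in $J$. Then $M \succeq 0$, and for $i \ne j$
\[
  M_{ij} = - \frac{\gamma_i + \gamma_j}{2}
  + \frac{\gamma_i - \gamma_j}{\lambda_i - \lambda_j} \cdot \frac{\lambda_i + \lambda_j}{2}
  = \frac{\gamma_i \lambda_j - \lambda_i \gamma_j}{\lambda_i - \lambda_j}.
\]
Finally, $M_{jj} = (\mathcal{A} D)_{jj} - \gamma_j \le 2 K \rho / (1 - \rho) + 2K$ by \eqref{eq:SubgradBound}.
\end{proof}

The following lemma is a form of L\"{o}wner's interpolation theorem \cite{Loewner}. We prove it by the usual realisation
argument (cf.\ \cite{MayoAntoulas}).

\begin{lemma} \label{lem:Interpolation}
Let $L = 3K / (1 - \rho)$. There exists a finitely supported measure $\sigma \ge 0$ on $\R$, with no mass at the points
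$\lambda_j$, $j \in J$, such that
\begin{equation} \label{eq:Interpolation}
  \gamma_j = \lambda_j \int \frac{d\sigma(t)}{t - \lambda_j}, \qquad
  \lambda_j^2 \int \frac{d\sigma(t)}{(t - \lambda_j)^2} \le L \qquad \forall j \in J.
\end{equation}
\end{lemma}

\begin{proof}
Replace $M$ by $M + K I$. Then $M \succ 0$, $M_{jj} \le L$, and the equality in \eqref{eq:KrausMatrix} still holds. With
$\lambda = (\lambda_j)_{j \in J}$ and $\gamma = (\gamma_j)_{j \in J}$, this equality says that the matrix
$M \diag(\lambda) + \gamma \lambda^T$ is symmetric. Put
\[
  T = M^{-1/2} \big( M \diag(\lambda) + \gamma \lambda^T \big) M^{-1/2}, \qquad
  b = M^{-1/2} \gamma, \qquad u_j = M^{1/2} e_j.
\]
Then $(T - \lambda_j I) u_j = \lambda_j b$, $\langle b, u_j \rangle = \gamma_j$ and $|u_j|^2 \le L$. Let $E_t$ be the
orthogonal projection onto the kernel of $T - t I$, and let $\sigma$ give mass $|E_t b|^2$ to the point $t$. We have
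$(t - \lambda_j) E_t u_j = \lambda_j E_t b$. As $\lambda_j \ne 0$, it follows that $E_{\lambda_j} b = 0$. The relations
\eqref{eq:Interpolation} now follow from $\gamma_j = \sum_t \langle E_t b, E_t u_j \rangle$ and
$\sum_t |E_t u_j|^2 \le L$.
\end{proof}

The inequalities in \eqref{eq:Interpolation} leave the measure $t^2 d\sigma(t)$ very little mass between the nodes.
Discarding this mass gives an approximation without poles in $[-\rho, \rho]$.

\begin{proposition} \label{prp:Approximation}
Let $s \in [1/2, 1)$, $\rho = (1 + s) / 2$ and $n \ge 5$. If $f \colon (-1, 1) \to \R$ and $K_n(f) < +\infty$, then there
exists a function
\begin{equation} \label{eq:Approximant}
  q_n(z) = c_0 + c_1 z + c_2 z^2 + z^3 \int \frac{d\nu(\tau)}{1 - \tau z},
\end{equation}
with $c_i \in \R$ and a real measure $\nu$ on $[-1/\rho, 1/\rho]$, such that
\[
  |c_0| + |c_1| + |c_2| + \| \nu \| \le C K_n(f), \qquad
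  \max_{|x| \le s} |x f(x) - q_n(x)| \le C K_n(f) \frac{\log n}{n}.
\]
The constant $C$ depends only on $s$.
\end{proposition}

\begin{proof}
We may suppose that $f \not\equiv 0$. Let $2N + 1 \in \{ n - 1, n \}$ and $K = 2 K_n(f)$. Choose an equivariant
decomposition $f(X) = G(X) - H(X)$ on $\B_{2N + 1}$ with components bounded by $K$, and apply
Lemma~\ref{lem:Interpolation} to $G$. We use the identities
\[
  \frac{x^2}{t - x} = \frac{t^2}{t - x} - t - x \quad (|t| \le \rho), \qquad
  \frac{x^2}{t - x} = \frac{x^2}{t} + \frac{x^3 t^{-2}}{1 - x/t} \quad (|t| > \rho).
\]
They show that at each node $x = \lambda_j$, $j \in J$,
\begin{equation} \label{eq:AtNodes}
  x g_j = q_G(x) + \int_{|t| \le \rho} \frac{t^2 \, d\sigma(t)}{t - x}.
\end{equation}
Here $q_G$ has the form \eqref{eq:Approximant} with
\[
  c_0 = - \int_{|t| \le \rho} t \, d\sigma(t), \qquad c_1 = g_0 - \sigma([-\rho, \rho]), \qquad
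  c_2 = \int_{|t| > \rho} \frac{d\sigma(t)}{t},
\]
and $\nu$ is the image under $t \mapsto 1/t$ of the measure $t^{-2} d\sigma(t)$ on $\{ |t| > \rho \}$.

Let us estimate the integral in \eqref{eq:AtNodes}. The points $\lambda_k$ divide $[-\rho, \rho]$ into $2N$ cells of
length $\eta = \rho / N$. By \eqref{eq:Interpolation}, applied at the endpoint of a cell that is farther from zero, the
integral of $t^2 d\sigma(t)$ over this cell is at most $L \eta^2$. Thus a cell at distance $k \eta$ from $x$, $k \ge 1$,
contributes at most $L \eta / k$, and there are at most two such cells for each $k$. If $|t - x| \le \eta$, then
$|t| \le 2 |x|$ and $t^2 / |t - x| \le 4 \eta x^2 / (t - x)^2$. Hence the cells adjacent to $x$ contribute at most
$4 L \eta$. Altogether the integral has modulus at most $C K \log n / n$.

Next, \eqref{eq:Interpolation} with $j = N$ and the inequality $|t - \rho| \le 2 \max\{ \rho, |t| \}$ give
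$\sigma([-\rho, \rho]) \le 4L$ and $\| \nu \| \le 4L / \rho^2$. So $|c_0| + |c_1| + \| \nu \| \le C K$. At the node
$\lambda_{\lfloor N/2 \rfloor} \in [\rho/3, \rho/2]$ all terms of \eqref{eq:AtNodes} other than $c_2 x^2$ are bounded by
$C K$, whence $|c_2| \le C K$.

Construct $q_H$ in the same way and put $q_n = q_G - q_H$. The required estimate holds at all nonzero nodes. The function
$q_n$ is Lipschitz on $[-s, s]$ with constant $C K$. So is $x f(x)$, because $f(x) = G(x I)_{00} - H(x I)_{00}$ is a
difference of convex functions bounded by $K$. It remains to note that every point of $[-s, s]$ lies within $\eta$ of a
nonzero node belonging to $[-s, s]$.
\end{proof}

Observe that $q_n$ is holomorphic on $\rho \Lambda_0$. On any compact subset of this domain, in particular on
$s \cl \Lambda_{\delta}$, it is bounded by $C K_n(f)$, where $C$ depends on the subset.

\section{DC decompositions: analytic case}
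\label{sect:Analytic}

We can now prove the main result. Recall that $f_r(x) = f(r x)$.

\begin{theorem} \label{thm:Lens}
Let $f \colon (-1, 1) \to \R$ and $0 < \alpha < 1$.
\begin{enumerate}
\item[(a)] If $K_n(f) = O(n^{\alpha})$, then $f$ extends holomorphically to $\Lambda_{\alpha}$.
\item[(b)] If $f$ extends holomorphically to a neighbourhood of $\cl \Lambda_{\alpha}$, then $K_n(f) = O(n^{\alpha})$.
\end{enumerate}
Consequently, $f$ extends holomorphically to $\Lambda_{\alpha}$ if and only if $K_n(f_r) = O(n^{\alpha})$ for every
$r \in (0, 1)$.
\end{theorem}

\begin{proof}
(a) Fix $s \in [1/2, 1)$ and $0 < \delta < 1 - \alpha$. With the functions from Proposition~\ref{prp:Approximation}, put
$u_k = q_{2^{k + 1}} - q_{2^k}$ for $k \ge 3$. Then $|u_k| \le C 2^{k \alpha}$ on $s \Lambda_{\delta}$ and
$|u_k| \le C 2^{k \alpha} k 2^{-k}$ on $[-s, s]$. By Lemma~\ref{lem:ThreeLines},
\[
  |u_k(z)| \le C k \, 2^{- k (\omega(z/s) - \alpha - \delta)} \quad \forall z \in s \Lambda_{\delta}.
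\]
Therefore $q_{2^k}$ converges locally uniformly on $s \Lambda_{\alpha + \delta}$. The limit is holomorphic and equals
$x f(x)$ on $(-s, s)$. It vanishes at zero and $f$ is continuous, so division by $z$ gives an extension of $f$. The
domains $s \Lambda_{\alpha + \delta}$ increase to $\Lambda_{\alpha}$ as $s \uparrow 1$ and $\delta \downarrow 0$, and the
extensions agree by the identity theorem.

(b) Choose $s > 1$ and $\beta \in (0, \alpha)$ such that $f$ is holomorphic near $s \cl \Lambda_{\beta}$. Let $\Gamma$ be
the upper boundary arc of $s \Lambda_{\beta}$, oriented from $s$ to $-s$. By Cauchy's formula and the symmetry
$f(\overline{z}) = \overline{f(z)}$,
\begin{equation} \label{eq:Cauchy}
  f(x) = \re \frac{1}{\pi i} \int_{\Gamma} \frac{f(\zeta) \, d\zeta}{\zeta - x} \quad \forall x \in (-1, 1).
\end{equation}
Following Carleman's method, for $n \ge 2$ we introduce the weight
\[
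  W(z) = \exp\left( - \frac{i \log n}{\pi} \log \frac{s + z}{s - z} \right), \quad z \in s \Lambda_0.
\]
It satisfies $|W| \le n$ everywhere and $|W| = n^{1 - \beta}$ on $\Gamma$. On $[-1, 1]$ we have $|W| = 1$, and the first
two derivatives of $W$ are $O(\log^2 n)$. Apply the residue theorem to $W(t) / ((t - \zeta)(t - x))$ in the slit plane
$s \Lambda_0$. Since $W$ is bounded, large circles and small circles about $\pm s$ contribute nothing in the limit. After
division by $W(\zeta)$ the result reads
\[
  \frac{1}{\zeta - x} = \frac{W(x)}{W(\zeta) (\zeta - x)}
  + \frac{1}{2 \pi i W(\zeta)} \int_{|t| > s} \frac{W(t + i0) - W(t - i0)}{(t - \zeta)(t - x)} \, dt.
\]
Substituting this into \eqref{eq:Cauchy}, we obtain
\begin{equation} \label{eq:Splitting}
  f(x) = e_n(x) + \int_{|t| > s} \frac{w_n(t)}{t - x} \, dt,
\end{equation}
where $e_n$ and $w_n$ are real and
\[
  |e_n(x)| + |e_n''(x)| \le C n^{\beta - 1} \log^2 n, \qquad
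  |w_n(t)| \le C n^{\beta} \int_{\Gamma} \frac{|d\zeta|}{|t - \zeta|}.
\]
The last integral is $O(1/|t|)$ at infinity. It has only logarithmic singularities at $\pm s$, because $\Gamma$ meets the
slits at the positive angle $\pi \beta$. This justifies the change of the order of integration and shows that
\[
  \int_{|t| > s} \frac{|w_n(t)|}{|t| - 1} \, dt \le C n^{\beta}.
\]
Split the integral in \eqref{eq:Splitting} according to the sign of $t w_n(t)$. It becomes a difference of two operator
convex functions bounded by $C n^{\beta}$. Lemma~\ref{lem:Standard} gives $K_n(e_n) \le C n^{\beta} \log^2 n$. Since
$\beta < \alpha$, statement (b) follows.

Finally, if $f$ extends to $\Lambda_{\alpha}$, then $f_r$ extends to
$r^{-1} \Lambda_{\alpha} \supset \cl \Lambda_{\alpha}$, and (b) applies. Conversely, (a) applied to $f_r$ extends $f$ to
$r \Lambda_{\alpha}$, and we let $r \uparrow 1$.
\end{proof}

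In particular, the exponent $1$ in Lemma~\ref{lem:Standard} cannot be lowered for any function that fails to be analytic
at some point of $(-1, 1)$. Let us turn to the endpoint $\alpha = 0$.

\begin{theorem} \label{thm:Bounded}
Let $f \colon (-1, 1) \to \R$. The sequence $K_n(f_r)$ is bounded for every $r \in (0, 1)$ if and only if $f$ is the
difference of two operator convex functions on $(-1, 1)$.
\end{theorem}

\begin{proof}
Operator convex functions are bounded on $[-r, r]$, which proves sufficiency. For the converse, apply
Proposition~\ref{prp:Approximation} to $f_r$. Pass to a subsequence along which the coefficients $c_i$ converge and the
measures converge weakly. In the limit $x f_r(x)$ has the form \eqref{eq:Approximant} on $[-s, s]$, and necessarily
$c_0 = 0$. Dividing by $x$, rescaling, and taking $r$ and $s$ close to one, we find that for every $\theta \in (0, 1)$
\[
  f(x) = a_0 + a_1 x + \int \frac{x^2}{1 - \tau x} \, d\nu(\tau) \quad \forall x \in (-\theta, \theta),
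\]
where $\nu$ is a finite real measure on $[-1/\theta, 1/\theta]$. The numbers $a_0$, $a_1$ and the moments of $\nu$ are the
Taylor coefficients of $f$ at zero. A compactly supported measure is determined by its moments, so $\nu$ does not depend
on $\theta$ and is supported in $[-1, 1]$. Its Jordan decomposition yields the two operator convex functions.
\end{proof}

\begin{example} \label{ex:Smoothing}
For $\mu > 0$ consider the smoothing $\varphi_{\mu}(x) = \frac{1}{2} (x + \sqrt{x^2 + 4 \mu^2})$ of $\max\{ x, 0 \}$,
which is widely used for complementarity problems. It is holomorphic outside the rays $\{ i y \mid |y| \ge 2 \mu \}$ and
has branch points at $\pm 2 i \mu$. By Theorem~\ref{thm:Lens},
\[
  \limsup_{n \to \infty} \frac{\log K_n(\varphi_{\mu})}{\log n} = \omega(2 i \mu)
  = \frac{2}{\pi} \arctan \frac{1}{2 \mu}.
\]
Likewise, this upper limit equals $1/2$ for $(I + X^2)^{-1}$ and $0$ for $e^X$.
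\end{example}

\begin{remark}
Lower bounds for $K_n(f)$ are also lower bounds for subgradients. Suppose that $f(X) = G(X) - H(X)$ and that at every
point of $\B_n$ both components have a subgradient with $\| \mathcal{A} Y \| \le L \| Y \|$ for all $Y$. The subgradient
inequalities at $0$ and at $X$ give $\| G(X) - G(0) \| \le L$, and similarly for $H$. Hence $L \ge K_n(f) - |f(0)|$.
\end{remark}

\section{DC decompositions: polynomial case}
\label{sect:Polynomial}

A real polynomial $p$ in $d$ noncommuting variables is called \emph{symmetric} if it does not change when all its words
are reversed. It then defines a function $\B_n^d \to \Sym^n$, and we denote by $K_n(p)$ the value of $K$ at this function.
As before, $K_n(p)$ is nondecreasing in $n$. The convex rational functions in the next proof are of the ``butterfly''
form studied in \cite{HMV}.

\begin{theorem} \label{thm:Polynomial}
Let $p$ be a symmetric polynomial of degree $m \ge 2$. There exists $C > 0$, depending only on $p$, such that for all
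sufficiently large $n$
\[
  C^{-1} (\log n)^{m - 2} \le K_n(p) \le C (\log n)^{m - 2}.
\]
\end{theorem}

\begin{proof}
We begin with the upper bound. Affine terms are convex and bounded, so it suffices to treat $w + w^T$ for a word
$w = X_{i_0} X_{i_1} \cdots X_{i_{j + 1}}$ with $0 \le j \le m - 2$. Let $e_0, \ldots, e_j$ be the canonical basis of
$\R^{j + 1}$, and put
\[
  L = \frac{1}{4} \sum_{k = 1}^j (e_{k - 1} e_k^T + e_k e_{k - 1}^T) \otimes X_{i_k}, \qquad
  B_{\pm} = e_0 \otimes X_{i_0} \pm e_j \otimes X_{i_{j + 1}}.
\]
These matrices depend linearly on $X$, and $\| L \| \le \frac{1}{2} \max_i \| X_i \|$,
$\| B_{\pm} \| \le 2 \max_i \| X_i \|$. The block of $L^j$ in position $(0, j)$ is $4^{-j} X_{i_1} \cdots X_{i_j}$.
Therefore
\[
  B_+^T L^j B_+ - B_-^T L^j B_- = 2 \cdot 4^{-j} (w + w^T).
\]
Let $B$ be either of $B_{\pm}$ and $\Psi_k = B^T L^k B$. We must show that $K(\Psi_j) \le C (\log n)^j$.

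For $|\tau| \le 1$ the function $R_{\tau} = B^T (I - \tau L)^{-1} B = \sum_k \tau^k \Psi_k$ is convex and bounded by $8$
on $\B_n^d$. Let $N = j + \lceil 2 \log_2 n \rceil$. By Bernstein's inequality \cite[Chapter~4]{DeVoreLorentz}, every
polynomial $P$ of degree at most $N$ satisfies $|P^{(j)}(0)| \le C N^j \max_{[-1, 1]} |P|$. The Hahn--Banach theorem thus
provides a real measure $\nu$ on $[-1, 1]$ with $\| \nu \| \le C N^j$ whose moments $\nu_k$, $0 \le k \le N$, all vanish,
except for $\nu_j = 1$. Then
\[
  \Psi_j = \int R_{\tau} \, d\nu(\tau) - \sum_{k > N} \nu_k \Psi_k.
\]
The value of $K$ at the integral is at most $8 \| \nu \|$. Since $\Psi_k$ is a product of $k + 2$ linear factors, the
series satisfies the assumptions of Lemma~\ref{lem:Standard} with
\[
  \varepsilon = 4 \| \nu \| \sum_{k > N} (k + 2)^2 2^{-k} \le C \| \nu \| / n.
\]
Hence $K(\Psi_j) \le C \| \nu \| \le C (\log n)^j$.

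For the lower bound we first pass to one variable. Let $p_m$ be the homogeneous part of $p$ of degree $m$, and let
$X_{i_1} \cdots X_{i_m}$ be a word that occurs in it. Define matrices of order $m + 1$ by
\[
  A_i = \frac{1}{2} \sum_{k \colon i_k = i} (e_{k - 1} e_k^T + e_k e_{k - 1}^T).
\]
Then $\| A_i \| \le 1$, and the $(0, m)$ entry of $p_m(A)$ is $2^{-m}$ times the coefficient of the chosen word. So there
is a unit vector $v$ with $\langle v, p_m(A) v \rangle \ne 0$. The polynomial
$f(x) = \langle v, p(x A) v \rangle = \sum_k a_k x^k$ has degree $m$, and
\[
  f(X) = (v \otimes I)^T p(A_1 \otimes X, \ldots, A_d \otimes X) (v \otimes I).
\]
Thus $K_{(m + 1) n}(p) \ge K_n(f)$, and it is enough to estimate $K := K_n(f)$ from below. We have
$K \ge \frac{1}{2} \sup_{(-1, 1)} |f| > 0$, which settles the case $m = 2$.

Let $m \ge 3$. Take $q_n$ and $\nu$ from Proposition~\ref{prp:Approximation} with $s = 1/2$, and put
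$u(z) = z f(z) - q_n(z)$. Then $|u| \le C K$ on $\frac{1}{2} \Lambda_{1/4}$. By Lemma~\ref{lem:ThreeLines} with
$\delta = 1/4$, on the disc $|z| < 1/2$ we have $|u| \le C K (\log n / n)^{1/4} \le C K n^{-1/5}$. Cauchy's estimates for
the Taylor coefficients of $u$ give
\begin{equation} \label{eq:Moments}
  \Big| a_{k + 2} - \int \tau^k d\nu(\tau) \Big| \le C K 2^k n^{-1/5} \quad \forall k \ge 0.
\end{equation}
Let $T_N$ be the Chebyshev polynomial of odd degree $N$, and let $P(\tau) = T_N(\tau / 2)^{m - 2} = \sum_k P_k \tau^k$.
Then $|P| \le 1$ on the support of $\nu$, $P_k = 0$ for $k < m - 2$, and $|P_{m - 2}| = (N/2)^{m - 2}$. By the three-term
recurrence, the moduli of the coefficients of $T_N$ add up to at most $3^N$, so $\sum_k 2^k |P_k| \le 3^{N (m - 2)}$.
Combining the inequalities \eqref{eq:Moments} with weights $P_k$ and recalling that $a_k = 0$ for $k > m$, we get
\[
  |a_m| (N/2)^{m - 2} \le \| \nu \| + C K 3^{N (m - 2)} n^{-1/5}.
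\]
Let $N$ be the largest odd number with $3^{N (m - 2)} \le n^{1/5}$. Then the right-hand side is at most $C K$, while
$N \ge C^{-1} \log n$ for large $n$.
\end{proof}

Thus a symmetric polynomial has DC decompositions bounded independently of $n$ exactly when its degree is at most two.
By rescaling, this remains true on arbitrarily small balls centred at the origin.

\section{DC decompositions: nonsmooth case}
\label{sect:Nonsmooth}

Let $X_+$ and $|X|$ be the matrix functions generated by $\max\{ x, 0 \}$ and $|x|$. The first of them is the projection
onto the positive semidefinite cone. We start with an explicit decomposition.

\begin{proposition} \label{prp:Projection}
For $X \in \Sym^n$ with eigenvalues $\lambda_1, \ldots, \lambda_n$ put
\[
  \Phi(X) = \sum_{i < j} \sqrt{\lambda_i^2 + \lambda_j^2}, \qquad
  h(X) = 3 \sqrt{n} \, \trace |X| + \frac{3}{\sqrt{n}} \, \Phi(X).
\]
Then $h(X) I$ and $X_+ + h(X) I$ are convex on $\Sym^n$, and $0 \le h(X) \le 6 n^{3/2} \| X \|$.
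\end{proposition}

\begin{proof}
The bound is immediate. The functions $\trace |X|$ and $\Phi$ are convex by Davis's theorem \cite{Davis}, being symmetric
convex functions of the eigenvalues. Fix a unit vector $z$ and put $\psi(X) = \langle z, X_+ z \rangle$. We first show
that $(\psi + h)''(X)[Y, Y] \ge 0$ whenever the eigenvalues of $X$ are distinct and nonzero. After a change of basis, $X$
is diagonal.

Put $\mu_i = |\lambda_i|$, and write $i \nsim j$ if $\lambda_i \lambda_j < 0$. With sums taken over ordered tuples, define
\begin{gather*}
  A = \sum_{k \nsim j} \frac{Y_{kj}^2}{\mu_k + \mu_j}, \qquad
  B_1 = \sum_{\substack{i \nsim j, \ k \nsim j \\ i \ne k}} \frac{\mu_j^2 Y_{ik}^2}{(\mu_i + \mu_j)^2 (\mu_k + \mu_j)},
  \\
  B_2 = \sum_{i \nsim j} \frac{(\mu_j Y_{ii} + \mu_i Y_{jj})^2}{(\mu_i + \mu_j)^3}.
\end{gather*}
The second divided difference of $\max\{ x, 0 \}$ at $\lambda_i, \lambda_k, \lambda_j$ vanishes if the three signs agree.
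If $i \nsim j$ and $k \nsim j$, it equals $\mu_j / ((\mu_i + \mu_j)(\mu_k + \mu_j))$. So \eqref{eq:DaleckiiKrein} becomes
\[
  \psi''(X)[Y, Y] = 2 \sum_k \mu_k \Big( \sum_{i \colon i \nsim k} \frac{z_i Y_{ik}}{\mu_i + \mu_k} \Big)^2
  + 4 \sum_{i \nsim j, \ k \nsim j} \frac{\mu_j z_i z_j Y_{ik} Y_{kj}}{(\mu_i + \mu_j)(\mu_k + \mu_j)}.
\]
The first term is nonnegative. In the second, the summands with $i \ne k$ contribute at least $-4 \sqrt{A B_1}$, by the
Cauchy--Schwarz inequality applied first in $i$ and then in $(k, j)$. The summands with $i = k$ contribute
\[
  2 \sum_{i \nsim j} z_i z_j Y_{ij} \frac{\mu_j Y_{ii} + \mu_i Y_{jj}}{(\mu_i + \mu_j)^2} \ge -2 \sqrt{A B_2}.
\]
Hence $\psi''(X)[Y, Y] \ge -6 \sqrt{A (B_1 + B_2)}$.

For a symmetric function $\phi$ of the eigenvalues that is smooth near $(\lambda_1, \ldots, \lambda_n)$, the second
derivative at $X$ in the direction $Y$ equals
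\[
  \sum_{i, j} \partial_i \partial_j \phi \, Y_{ii} Y_{jj}
  + \sum_{i \ne k} \frac{\partial_i \phi - \partial_k \phi}{\lambda_i - \lambda_k} Y_{ik}^2
\]
(see \cite{LewisSendov}). For $\trace |X|$ this is $2A$. For $\Phi$ the first sum is
\[
  \sum_{i < j} \frac{(\lambda_j Y_{ii} - \lambda_i Y_{jj})^2}{(\lambda_i^2 + \lambda_j^2)^{3/2}} \ge \frac{B_2}{2}.
\]
In the second sum, the coefficient of $Y_{ik}^2$ is $(\lambda_i^2 + \lambda_k^2)^{-1/2}$ plus the sum over $j \ne i, k$ of
the mean values of $\mu_j^2 (t^2 + \mu_j^2)^{-3/2}$ for $t$ between $\lambda_i$ and $\lambda_k$. If $i \nsim j$ and
$k \nsim j$, this mean value is at least that of $\mu_j^2 (|t| + \mu_j)^{-3}$, which equals
\[
  \frac{\mu_j^2 (\mu_i + \mu_k + 2 \mu_j)}{2 (\mu_i + \mu_j)^2 (\mu_k + \mu_j)^2}
  \ge \frac{\mu_j^2}{2 (\mu_i + \mu_j)^2 (\mu_k + \mu_j)}.
\]
Thus the second sum is at least $B_1 / 2$, and
\[
  h''(X)[Y, Y] \ge 6 \sqrt{n} A + \frac{3 (B_1 + B_2)}{2 \sqrt{n}} \ge 6 \sqrt{A (B_1 + B_2)} \ge - \psi''(X)[Y, Y].
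\]

Now consider a line $X + t Y$ through such a matrix $X$. The determinant and the discriminant are nonzero polynomials in
$t$, so the eigenvalues are distinct and nonzero for all but finitely many $t$. By Rellich's theorem
\cite[Section~II.6]{Kato}, $\psi(X + t Y) = \sum_i w_i(t) \max\{ \lambda_i(t), 0 \}$ with real analytic $\lambda_i$ and
$w_i \ge 0$. Therefore at the exceptional points the left derivative of $\psi$ along the line does not exceed the right
one. The same is true of the convex function $h$. It follows that $\psi + h$ is convex on the line. The matrices $X$
considered are dense in $\Sym^n$, and continuity completes the proof.
\end{proof}

To prove that the order $n^{3/2}$ is optimal, we repeatedly take directional derivatives at matrices of rank one. It was
shown in \cite[Section~4]{DolgopolikSubdiff} that nonsmoothness of a convex matrix-valued function is always visible on
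its diagonal. In the same spirit, we will follow just two diagonal entries.

Let $\mathcal{H}_{\ell}$, $\ell \ge 2$, be the class of convex, even, positively homogeneous and equivariant functions
$H \colon \Sym^{\ell} \to \Sym^{\ell}$. Such functions are subadditive and take positive semidefinite values. By
equivariance there are numbers $p, c \ge 0$, which we call the \emph{parameters} of $H$, such that
\[
  H(e e^T) = p \, e e^T + c \, (I - e e^T) \quad \text{for every unit vector } e.
\]
Put $\mathcal{N}(H) = \max_{\| X \| \le 1} \| H(X) \|$. For $Y \in \Sym^{\ell - 1}$ let $H^{\flat}(Y)$ be the upper left
block of order $\ell - 1$ of the matrix $H'(0 \oplus 1; Y \oplus 0)$, and define
\[
  (\mathcal{T} H)(Y) = \tfrac{1}{2} \big( H^{\flat}(Y) + H^{\flat}(-Y) \big).
\]
For $\ell \ge 3$ the operation $\mathcal{T}$ maps $\mathcal{H}_{\ell}$ into $\mathcal{H}_{\ell - 1}$. The formula defining
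it is linear in $H$ and sends $|X|$ to $|Y|$.

\begin{lemma} \label{lem:Descent}
Let $\ell \ge 3$ and $H \in \mathcal{H}_{\ell}$. Let $(p, c)$ and $(p', c')$ be the parameters of $H$ and
$\mathcal{T} H$. Then $p' \le p$, $c' \le c$, and
\[
  \mathcal{N}(H) \ge c + \mathcal{N}(\mathcal{T} H), \qquad 8 (p + c)(p - p') \ge (p - c)^2.
\]
\end{lemma}

\begin{proof}
By subadditivity, $H^{\flat}(Y)$ is dominated by the upper left block of $H(Y \oplus 0)$. This gives $p' \le p$ and
$c' \le c$. By convexity, the upper left block of $H((\pm Y) \oplus 1)$ dominates $c I + H^{\flat}(\pm Y)$. Averaging over
the two signs gives the inequality for $\mathcal{N}$.

Put $\delta = p - p'$ and $g(x, y) = H(\diag(x, 0, \ldots, 0, y))_{11}$. We claim that
\begin{equation} \label{eq:AlmostSeparable}
  (p - 2 \delta) |x| + c |y| \le g(x, y) \le p |x| + c |y|.
\end{equation}
The second inequality is subadditivity. For the first, by evenness and continuity we may take $y > 0$. Then
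$g(x, y) \ge c y + H^{\flat}(x e_1 e_1^T)_{11}$, and
\[
  H^{\flat}(x e_1 e_1^T)_{11} = 2 p' |x| - H^{\flat}(-x e_1 e_1^T)_{11} \ge (2 p' - p) |x|,
\]
which proves the claim.

For $X \in \Sym^2$ let $\widehat{H}(X)$ be the upper left block of order two of $H(X \oplus 0)$, and let
$E(X) = c (\trace |X|) I + (p - c) |X|$. By \eqref{eq:AlmostSeparable} and equivariance,
\[
  E(X) - 2 \delta |X| \preceq \widehat{H}(X) \preceq E(X).
\]
For $0 \le s \le 1/2$ put $\rho = \sqrt{1 + s^2}$ and
\[
  X_0 = \begin{pmatrix} 1 & 0 \\ 0 & -1 \end{pmatrix}, \qquad
  S = \begin{pmatrix} 0 & 1 \\ 1 & 0 \end{pmatrix}, \qquad X_{\pm} = X_0 \pm (I + s S).
\]
Since $(X_0 \pm s S)^2 = \rho^2 I$, we have $|X_{\pm}| = \rho I \pm (X_0 \pm s S) / \rho$, while $|X_0| = I$. The
convexity of $\widehat{H}$ now yields
\[
  -2 \delta I \preceq \tfrac{1}{2} \big( E(X_+) + E(X_-) \big) - E(X_0)
  = (p + c)(\rho - 1) I + \frac{(p - c) s}{\rho} S.
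\]
The eigenvalues of $S$ are $\pm 1$. Using $1 / \rho \ge 3/4$ and $\rho - 1 \le s^2 / 2$, we obtain
\[
  2 \delta \ge \tfrac{3}{4} |p - c| s - \tfrac{1}{2} (p + c) s^2.
\]
If $p + c > 0$, the choice $s = |p - c| / (2 (p + c))$ gives the last inequality of the lemma. If $p + c = 0$, that
inequality is trivial.
\end{proof}

\begin{theorem} \label{thm:Nonsmooth}
Let $f \colon (-1, 1) \to \R$.
\begin{enumerate}
\item[(a)] If $f$ is the difference of two Lipschitz convex functions, then $K_n(f) = O(n^{3/2})$.
\item[(b)] If $f$ is not differentiable at some point, then $K_n(f) \ge C^{-1} n^{3/2}$ for some $C > 0$ and all
sufficiently large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We can write $f(x) = a_0 + a_1 x + \int \max\{ x - t, 0 \} \, d\nu(t)$ with a finite real measure $\nu$ on $(-1, 1)$.
Apply Proposition~\ref{prp:Projection} to $X - t I$ and integrate against the positive and negative parts of $\nu$.

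(b) Let $f$ be nondifferentiable at $a$, and let $f(X) = G(X) - H(X)$ be an equivariant decomposition on $\B_n$ with
components bounded by $K$. Then $f$ has one-sided derivatives, and $\beta := (f'_+(a) - f'_-(a)) / 2 \ne 0$. Replacing
$f$ by $-f$ if necessary, assume that $\beta > 0$. The directional derivative of $f(X)$ at $a I$ is the sum of
$\beta |Y|$ and a multiple of $Y$. Put
\[
  H_n(Y) = \frac{1}{2 \beta} \big( H'(a I; Y) + H'(a I; -Y) \big).
\]
The same expression formed from $G$ equals $H_n(Y) + |Y|$. So both $H_n$ and $H_n + |\cdot|$ belong to $\mathcal{H}_n$.
By \eqref{eq:SubgradBound}, $\mathcal{N}(H_n) \le 2K / (\beta (1 - |a|))$. It is therefore enough to show that
$\mathcal{N}(H_n) \ge n^{3/2} / 72$ for large $n$.

For $\ell = n, \ldots, 3$ put $H_{\ell - 1} = \mathcal{T} H_{\ell}$. Let $(p_{\ell}, c_{\ell})$ be the parameters of
$H_{\ell}$ and $b_{\ell} = p_{\ell} + c_{\ell}$. By Lemma~\ref{lem:Descent} these sequences are nondecreasing in $\ell$,
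and $\mathcal{N}(H_n) \ge \sum_{\ell = 3}^n c_{\ell}$. The functions $H_{\ell} + |\cdot|$ also lie in
$\mathcal{H}_{\ell}$, are linked by $\mathcal{T}$, and have parameters $(p_{\ell} + 1, c_{\ell})$. Applying
Lemma~\ref{lem:Descent} to both sequences gives
\[
  8 (b_{\ell} + 1)(p_{\ell} - p_{\ell - 1})
  \ge \max\big\{ (p_{\ell} - c_{\ell})^2, (p_{\ell} + 1 - c_{\ell})^2 \big\} \ge \frac{1}{4}.
\]
It follows that $(b_{\ell} + 1)^2 - (b_{\ell - 1} + 1)^2 \ge 1/32$, and so $(b_{\ell} + 1)^2 \ge \ell / 32$. In
particular, if $n$ is large, then $b_{\ell} \ge \sqrt{n} / 12$ for all $\ell \ge n/4$.

Suppose that $c_{\ell} \ge p_{\ell} / 2$ for some $\ell \in [n/4, n/2]$. Then
$c_{\ell} \ge b_{\ell} / 3 \ge \sqrt{n} / 36$, and $\mathcal{N}(H_n) \ge n c_{\ell} / 2 \ge n^{3/2} / 72$.

Otherwise $c_{\ell} < p_{\ell} / 2$ for all $\ell \in [n/4, n/2]$. For these $\ell$ we have
$p_{\ell} \ge 2 b_{\ell} / 3 \ge 1$, and the last inequality of Lemma~\ref{lem:Descent} gives
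$p_{\ell} - p_{\ell - 1} \ge p_{\ell} / 48$. Hence $\mathcal{N}(H_n) \ge p_n \ge (48/47)^{n/4 - 2}$, which exceeds
$n^{3/2}$ for large $n$.
\end{proof}

\begin{example}
Both parts of Theorem~\ref{thm:Nonsmooth} apply to $f(x) = \max\{ x, 0 \}$. Thus the decomposition
$X_+ = (X_+ + h(X) I) - h(X) I$ from Proposition~\ref{prp:Projection} is optimal on $\B_n$ up to an absolute constant
factor. The functions $\varphi_{\mu}$ from Example~\ref{ex:Smoothing} converge uniformly to $f$ as $\mu \to 0$. Their
growth exponents increase to $1$, whereas the exponent of the projection itself is $3/2$.
\end{example}

\end{document}
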